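# Local Optimality for Separable Convex Minimization over the Intersection of Two Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A separable convex function on a finite jump system is minimized at every point that cannot be improved by two unit steps. We prove two counterparts of this fact for the intersection of two arbitrary finite jump systems, and for the corresponding sums of two functions. Let $\Lambda$ be the sum of the side lengths of a bounding box.

First, a feasible solution is optimal if no move with at most two changes of parity class improves it, however long the move. An incremental algorithm finds an optimum by solving $\Lambda$ such restricted subproblems. As a consequence, we can find in polynomial time a minimum-cost base of a linear matroid whose intersections with disjoint blocks have sizes in prescribed sets with gaps of length at most one.

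Second, suppose that costs are integers, that a point of each system is given, and that the systems intersect. Local search then finds a point in each, at $\ell_1$-distance at most $\varepsilon\Lambda$, whose total cost does not exceed the optimum over the intersection. It uses only function values, and for fixed $\varepsilon$ its time is polynomial in $\Lambda$ and the input size.

## 1. Introduction

Ando, Fujishige and Naitoh [1] showed that a greedy algorithm minimizes a separable convex function over an integral bisubmodular polyhedron, and that optimality among the points within two unit steps implies global optimality. In [2] they extended this to the finite jump systems of Bouchet and Cunningham [4]. Murota [15, 16] proved the same criterion for M-convex functions.

The intersection of two jump systems is much harder. It contains matroid parity, which needs exponentially many oracle calls [9]. Two kinds of positive results are known.

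The first kind is exact. Cornuéjols [6] solved the general factor problem for degree sets with gaps of length at most one. Szabó [19], using a technique of Sebő, proved Recski's conjecture that the analogous unweighted problem for linear matroids is polynomially solvable. For weighted general factors, Dudycz and Paluch [7] showed that a non-optimal factor can be improved with at most two changes of parity interval. Kobayashi [10] extended this to the intersection of a product of one-dimensional jump systems with a *strongly base orderable* jump system. That assumption already fails for graphic matroids.

The second kind is approximate. Lee, Sviridenko and Vondrák [13] proved that local search is an approximation scheme for unweighted matroid parity. Soto [18] added weights for strongly base orderable matroids, and a recent preprint [20] gives a scheme for weighted parity in every matroid. In these problems a violated pair can simply be dropped from a solution, which is impossible in a general jump system.

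We show that results of both kinds follow from the optimality criterion of [1] alone. We call a function *locally exact* if it satisfies that criterion, and we study the sum of two such functions.

- Theorem 4.2 extends the two-change theorem of [7, 10] to any two locally exact functions. It assumes neither base orderability nor simultaneous exchange. The resulting algorithm solves a number of subproblems that is independent of the costs.
- The subproblems are polynomially solvable for the weighted form of Recski's problem (Corollary 4.8), which contains both weighted linear matroid parity [8] and weighted general factors. They are also polynomially solvable for networks of locally exact Boolean functions of at most three variables (Corollary 4.9).
- Theorems 5.1 and 5.2 need no subproblem oracle. They show that moves of length $O(1/\varepsilon^2)$ reach the optimal cost while violating the intersection constraint by at most $\varepsilon\Lambda$.

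We test a function by perturbing it until it has exactly two minimizers. This test is known for valuated delta-matroids; see [5] and [21, Lemma 8]. Closure under composition and convolution was proved for jump systems in [4] and for M-convex functions on them in [11]. The new ingredients are a distance that is carried through composition (Lemma 4.4) and the parametric argument of Section 5.

## 2. Definitions

Throughout, $E$ is a set of $n\ge1$ elements, $\|\cdot\|$ is the $\ell_1$-norm, and $\chi_e$ is the unit vector of $e\in E$. The vectors $\pm\chi_e$ are *steps*. For $x,y\in\mathbf Z^E$ let $\mathrm{St}(x,y)$ be the set of steps $s$ with $\|x+s-y\|<\|x-y\|$.

A *box* is a product of finite integer intervals, and its *width* is the sum of its side lengths. We write $[x,y]$ for the smallest box containing $x$ and $y$. A *parity box* is a product of sets of the form $\{a,a+2,\dots,a+2k\}$ with $k\ge0$.

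A nonempty $F\subseteq\mathbf Z^E$ is a *jump system* if, whenever $x,y\in F$, $s\in\mathrm{St}(x,y)$ and $x+s\notin F$, some $s'\in\mathrm{St}(x+s,y)$ satisfies $x+s+s'\in F$. The *indicator* of $F$ is $0$ on $F$ and $+\infty$ elsewhere.

Let $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ have a finite nonempty domain $\operatorname{dom}f$. We call $f$ *locally exact* if the following holds.

**(LE)** For every separable convex $w:\mathbf Z^E\to\mathbf R$, each $x\in\operatorname{dom}f$ that minimizes $f+w$ over $\{y:\|y-x\|\le2\}$ minimizes $f+w$ globally.

**Theorem 2.1** ([1, 2, 15, 16]): *The following functions are locally exact when their domains are finite:*

- *the indicator of a jump system, in particular of an integral bisubmodular polyhedron;*
- *an M-convex or M$^\natural$-convex function;*
- *an M-convex function on a constant-parity jump system.*

Property (LE) is clearly preserved by adding a separable convex function, by reflecting a coordinate, and by taking direct sums, that is, sums over disjoint sets of variables.

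Two points are *$f$-adjacent* if they are the only minimizers of $f+w$ for some separable convex $w$. A pseudometric $d$ on $\operatorname{dom}f$ is *admissible for $f$* if

$$\|x-y\|+d(x,y)\le2\qquad\text{for all $f$-adjacent }x,y. \tag{2.1}$$

We regard $d(x,y)$ as the number of changes of parity class between $x$ and $y$.

The main example is the following. A *gap set* is a finite nonempty subset of $\mathbf Z$ whose consecutive elements differ by at most two. For a product $B=\prod_eB_e$ of gap sets, which is a jump system, put

$$i_e(j)=|\{k<j:\ k,k+1\in B_e\}|,\qquad d_B(x,y)=\sum_{e\in E}|i_e(x(e))-i_e(y(e))|. \tag{2.2}$$

The points of $B$ with given indices $(i_e)_{e\in E}$ form a parity box.

**Proposition 2.2:**

1. *For a locally exact function, both $d=0$ and $d(x,y)=\|x-y\|\bmod2$ are admissible.*
2. *For a direct sum, the sum of admissible pseudometrics of the summands is admissible.*
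3. *The pseudometric $d_B$ is admissible for the indicator of $B$.*

*Proof:* Let $x,y$ be the only minimizers of $f+w$. After a small linear perturbation, $y$ is the only point better than $x$. By (LE) we have $\|x-y\|\le2$, which proves (1).

For a direct sum the minimizers form a product. Adjacent points therefore differ in one summand only and are adjacent there. This proves (2).

For (3) we may thus assume $n=1$. By convexity, adjacent points are consecutive elements of $B_e$. Their indices differ by one if they are at distance one, and agree if they are at distance two. □

## 3. An Incremental Algorithm

Let $f$ and $g$ be locally exact, with admissible pseudometrics $d_f$ and $d_g$. Our problem is

$$\textbf{IP:}\qquad\text{Minimize }\ h(x)=f(x)+g(x)\ \text{ over }x\in\mathbf Z^E. \tag{3.1}$$

By Theorem 2.1 it includes the minimization of a separable convex function over the intersection of two finite jump systems. For $x\in\operatorname{dom}h$ put

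$$N(x)=\{y\in\operatorname{dom}h:\ d_f(x,y)+d_g(x,y)\le2\}. \tag{3.2}$$

**An incremental algorithm**

**Input:** a point $x\in\operatorname{dom}h$ and a box $\hat Q\supseteq\operatorname{dom}h$ of width $\Lambda$.

**Output:** a minimizer $x$ of $h$.

**Step 0:** Put $Q:=\{x\}$.

**Step 1:** If $Q=\hat Q$, stop. Otherwise enlarge $Q$ within $\hat Q$ by moving one of its bounds by one unit.

**Step 2:** Replace $x$ by a minimizer of $h$ over $N(x)\cap Q$, and go to Step 1. (End)

When $g$ is the indicator of a box $B$, $d_g=d_B$ and $d_f=0$, the set $N(x)$ is the two-step neighborhood of [1]. In general it contains long moves, and Step 2 needs a subroutine. The larger the pseudometrics, the more restricted this subproblem is.

## 4. Validity of the Incremental Algorithm

**Theorem 4.1:** *The incremental algorithm executes Step 2 exactly $\Lambda$ times and returns an optimal solution of Problem IP.*

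We derive this from a two-step property of the sum $h$.

**Theorem 4.2:** *Let $x,y\in\operatorname{dom}h$ and $s\in\mathrm{St}(x,y)$. Then there is $y'\in N(x)\cap[x,y]$ with $s\in\mathrm{St}(x,y')$. If $x$ minimizes $h$ over $[x,y-s]$, then $y'$ can be chosen so that also $h(y')\le h(y)$.*

The proof uses set functions $\varphi:2^V\to\mathbf R\cup\{+\infty\}$ on a finite set $V$. For $c\in\mathbf R^V$ write $c(A)=\sum_{a\in A}c(a)$. Two sets are *$\varphi$-adjacent* if they are the only minimizers of $\varphi+c$ for some $c$.

Suppose that $\varphi$ is restricted by prescribing whether certain elements belong to the set. Sets adjacent for the restriction are then $\varphi$-adjacent, since large weights enforce the prescription.

**Lemma 4.3:** *Divide $\operatorname{dom}\varphi$ into the sets that contain a given element $a$ and those that do not. If $X$ is the unique minimizer of $\varphi+c$ on one part and $U$ is a minimizer on the other, then $X$ and $U$ are $\varphi$-adjacent.*

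*Proof:* Add $\eta|A\triangle U|$, which is an affine function of $A$. For small $\eta>0$, both $X$ and $U$ are unique minimizers on their parts. Now change $c(a)$ so that their values agree. □

For a family $\Pi$ of disjoint pairs in $V$, let $\varphi_\Pi$ be the restriction of $\varphi$ to the sets that split no pair of $\Pi$. Let $V(\Pi)$ be the union of the pairs.

**Lemma 4.4:** *Let $d$ be a pseudometric on $\operatorname{dom}\varphi$ such that*

$$|X\triangle Y|+d(X,Y)\le2\qquad\text{for all $\varphi$-adjacent }X,Y. \tag{4.1}$$

*Then, for every $\Pi$, all $\varphi_\Pi$-adjacent sets $X,Y$ satisfy*

$$D(X,Y):=|(X\triangle Y)\setminus V(\Pi)|+d(X,Y)\le2. \tag{4.2}$$

*Proof:* We use induction on $|\Pi|$. The case $\Pi=\emptyset$ is (4.1). Let $\Pi'$ be obtained from $\Pi$ by removing a pair $\{a,b\}$. The induction hypothesis says that

$$|(X\triangle Y)\cap\{a,b\}|+D(X,Y)\le2\qquad\text{for all $\varphi_{\Pi'}$-adjacent }X,Y. \tag{4.3}$$

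Let $X,Y$ be the only minimizers of $\varphi_\Pi+c$.

[Case 1]: $X\cap\{a,b\}=Y\cap\{a,b\}$. Then $X,Y$ are the only minimizers of $\varphi_{\Pi'}+c$ among the sets with this intersection. They are $\varphi_{\Pi'}$-adjacent, and (4.3) applies.

[Case 2]: $a,b\notin X$ and $a,b\in Y$. If no set in $\operatorname{dom}\varphi_{\Pi'}$ splits $\{a,b\}$, then $\varphi_\Pi=\varphi_{\Pi'}$ and (4.3) applies again. Otherwise we may assume that some such set contains $a$ but not $b$. Let $U$ minimize $\varphi_{\Pi'}+c$ among the sets containing $a$ but not $b$.

Apply Lemma 4.3 to the sets avoiding $b$, divided according to $a$. It shows that $X$ and $U$ are $\varphi_{\Pi'}$-adjacent. They differ in $a$, so (4.3) gives $D(X,U)\le1$.

Next apply it to the sets containing $a$, divided according to $b$. It shows that $Y$ and $U$ are $\varphi_{\Pi'}$-adjacent. They differ in $b$, so $D(U,Y)\le1$.

The triangle inequality for $D$ gives (4.2). □

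We now pass from vectors to sets. Fix $x,y\in\operatorname{dom}h$. Let $V_1$ contain $|y(e)-x(e)|$ copies of each $e\in E$. Give each copy $a$ of $e$ the step $s_a\in\mathrm{St}(x,y)$ in coordinate $e$. Let $V_2$ be a disjoint duplicate of $V_1$, and let $\Pi$ pair each element with its duplicate, called its *mate*. For $A\subseteq V=V_1\cup V_2$ put

$$z_i(A)=x+\sum_{a\in A\cap V_i}s_a,\qquad\varphi(A)=f(z_1(A))+g(z_2(A)). \tag{4.4}$$

**Lemma 4.5:** *The function (4.4) satisfies (4.1) with $d(X,Y)=d_f(z_1(X),z_1(Y))+d_g(z_2(X),z_2(Y))$.*

*Proof:* Let $X,Y$ be the only minimizers of $\varphi+c$. Since $\varphi$ is a direct sum, they agree on one of $V_1,V_2$, say on $V_2$.

Suppose first that $a\in X\setminus Y$ and $a'\in Y\setminus X$ are copies of the same $e$. Exchanging them between $X$ and $Y$ preserves the sum of the two values, so both new sets are minimizers. Hence $Y=(X\setminus\{a\})\cup\{a'\}$, which gives $|X\triangle Y|=2$ and $d(X,Y)=0$.

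Otherwise $|X\triangle Y|=\|z_1(X)-z_1(Y)\|$. At the integer $j$ steps from $x(e)$ toward $y(e)$, let $w_e$ be the sum of the $j$ smallest values of $c$ on the copies of $e$ in $V_1$. This function is convex. Extend it to $\mathbf Z$ with slopes so steep that $f+w$ has no minimizer outside $[x,y]$. The minimizers of $f+w$ are then exactly $z_1(X)$ and $z_1(Y)$, and (2.1) gives (4.1). □

*Proof of Theorem 4.2:* If $A$ splits no pair of $\Pi$, then $z_1(A)=z_2(A)$ and $\varphi(A)=h(z_1(A))$. Choose $a\in V_1$ with $s_a=s$. Take $\eta>0$ such that $\emptyset$ is the unique minimizer of $\varphi_\Pi(A)+\eta|A|$ among the sets avoiding $a$. Every large $\eta$ has this property. Let $U$ minimize the same function among the sets containing $a$, and put $y'=z_1(U)$.

By Lemma 4.3, $\emptyset$ and $U$ are $\varphi_\Pi$-adjacent. Lemmas 4.4 and 4.5 give $y'\in N(x)$. Clearly $y'\in[x,y]$ and $s\in\mathrm{St}(x,y')$.

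Sets avoiding $a$ are mapped by $z_1$ into $[x,y-s]$. If $x$ minimizes $h$ there, every $\eta>0$ can be used. For small $\eta$, the set $U$ minimizes $\varphi_\Pi$ itself among the sets containing $a$. One of these is $V$, so $h(y')\le h(y)$. □

*Proof of Theorem 4.1:* Each round increases the width of $Q$ by one. We show that $x$ always minimizes $h$ over $Q$ at the start of Step 1.

Let $Q'$ be obtained from $Q$ by moving a bound in the direction of the step $s$, and let $y$ minimize $h$ over $Q'$. If $h(y)=h(x)$ there is nothing to prove. Otherwise $y\notin Q$, so $s\in\mathrm{St}(x,y)$ and $[x,y-s]\subseteq Q$. By Theorem 4.2, $N(x)\cap Q'$ contains a minimizer of $h$ over $Q'$. □

**Corollary 4.6:** *A point $x\in\operatorname{dom}h$ is optimal for Problem IP if and only if it minimizes $h$ over $N(x)$.*

*Proof:* If $x$ is not optimal, apply Theorem 4.2 to a better point $y$ nearest to $x$ and to any $s\in\mathrm{St}(x,y)$. □

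The next corollary removes strong base orderability from the theorem of [10].

**Corollary 4.7:** *Let $f$ be locally exact, for example a separable convex function on any finite jump system. Let $B$ be a product of gap sets. Suppose that we are given*

- *a point of $\operatorname{dom}f$,*
- *a box of width $\Lambda\ge1$ containing $\operatorname{dom}f$ and $B$, and*
- *an oracle that minimizes $f$ over a parity box or reports that the parity box misses $\operatorname{dom}f$.*

*Then $O(n^2\Lambda)$ oracle calls suffice to minimize $f$ over $B$ or to show that $B\cap\operatorname{dom}f=\emptyset$.*

*Proof:* Let $g$ be the indicator of $B$, and take $d_f=0$ and $d_g=d_B$. The points $y\in B\cap Q$ with $d_B(x,y)\le2$ form at most $2n^2+2n+1$ parity boxes. By Theorem 4.1 it remains only to find a feasible starting point. We do this in the spirit of Sebő's unweighted reduction (see [19]).

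Let $x\in\operatorname{dom}f$ have $x(e_0)\notin B_{e_0}$. For each $e$, form a gap set $B'_e$ by adding to $B_e$ all integers from $x(e)$ to a nearest element of $B_e$. Then $x\in B'\supseteq B$.

If $B$ meets $\operatorname{dom}f$, the first part of Theorem 4.2 gives $y'\in B'\cap\operatorname{dom}f$ with $d_{B'}(x,y')\le2$ and $y'(e_0)\ne x(e_0)$. With $O(n^2)$ calls we either find such a point or conclude that the problem is infeasible. Any such point is strictly closer to $B$ than $x$, so at most $\Lambda$ repetitions are needed. □

**Corollary 4.8:** *Let $M$ be a matroid represented over $\mathbf Q$ or over a fixed finite field, with rational element costs $c$. Let its ground set be partitioned into blocks $W_e$ $(e\in E)$. For each $e$ let $B_e\subseteq\{0,\dots,|W_e|\}$ be a gap set and let $w_e$ be a convex function with rational values. Then the problem*

$$\text{minimize }\ c(Z)+\sum_ew_e(|Z\cap W_e|)\quad\text{over the bases $Z$ with }|Z\cap W_e|\in B_e\ \ (e\in E) \tag{4.5}$$

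*is solvable in deterministic polynomial time.*

*Proof:* Let $f(x)$ be the least objective value of a base with $|Z\cap W_e|=x(e)$ for all $e$. This function is M-convex, because aggregation and the addition of a separable convex function preserve M-convexity [15, Chapter 6].

We implement the oracle of Corollary 4.7 for a parity box $\prod_e\{a_e,a_e+2,\dots,b_e\}$ with $0\le a_e\le b_e\le|W_e|$. For each $e$, take the uniform matroid of rank $b_e$ on a copy of $W_e$ together with $b_e-a_e$ new elements. Form the direct sum of these matroids and $M$. Vandermonde matrices represent the uniform matroids, after a field extension of polynomial size if necessary.

Pair each element of $M$ with its copy, at its original cost. Group the new elements for $e$ into pairs, and give the $j$th pair the cost $w_e(b_e-2j)-w_e(b_e-2j+2)$. These costs are nondecreasing in $j$.

A base that is a union of pairs consists of a base $Z$ of $M$, its copy, and $(b_e-|Z\cap W_e|)/2$ new pairs for each $e$. Such a base exists for $Z$ exactly when the block sizes of $Z$ lie in the parity box. The cheapest choice of new pairs for $e$ costs $w_e(|Z\cap W_e|)-w_e(b_e)$.

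The oracle is therefore a minimum-cost parity base problem in a linear matroid. Iwata and Kobayashi [8] solve this problem with polynomially many field operations, and in polynomial time over $\mathbf Q$. □

**Corollary 4.9:** *Let $G$ be a loopless graph of maximum degree at most three, with a $\{0,1\}$ variable on each edge. Let each vertex $v$ carry a locally exact function $f_v$ of its incident variables, given by a table. Then $\sum_vf_v$ can be minimized in strongly polynomial time.*

*Proof:* Subdivide every edge. Give the new vertex the function that is $0$ when its two variables agree and a sufficiently large number otherwise. Every function of two Boolean variables is locally exact.

The objective is now $f+g$, where $f$ and $g$ are the direct sums over the old and the new vertices. Every point of $\operatorname{dom}f$ is feasible. By Proposition 2.2 we may let $d_f+d_g$ count the vertices at which the sum of the incident variables changes parity.

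Step 2 then splits into quadratically many problems, each with a prescribed parity at every vertex and with some variables fixed. For $k\le3$, the points of $\{0,1\}^k$ of one parity are affinely independent. After replacing $+\infty$ by a still larger number, each vertex function is therefore affine on the permitted points. Each problem is thus a minimum-cost $T$-join problem, which is solvable in strongly polynomial time for arbitrary costs [17, Chapter 29]. □

One function covered by Corollary 4.9 is the hyperedge cost of simplex matching [3]. Its domain $\{000,110,101,011,111\}$ has no simultaneous exchange property. We do not settle the complexity of such networks for larger degrees; see [12, 21] for work on the case of constant parity.

## 5. Properties of Local Optimal Solutions

If only function values are available, Step 2 cannot always be carried out efficiently [9]. We now show what moves of bounded length achieve. Fix a positive integer $q$ and put $R=300q^2$.

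**Theorem 5.1:** *Let $f,g$ be locally exact, let $h=f+g$, and let $x,y\in\operatorname{dom}h$. Suppose that $g$ is finite on $[x,y]$. Suppose also that, for each $e$, the differences $g(z+\chi_e)-g(z)$ within $[x,y]$ lie in an interval of length $\omega_e$. Put $\delta=h(x)-\min\{h(z):\|z-x\|\le R\}$. Then*

$$h(x)-h(y)\le\sum_{e\in E}\Bigl(\delta+\frac{\omega_e}{q}\Bigr)|y(e)-x(e)|. \tag{5.1}$$

No bound on the values or differences of $f$ is assumed.

*Proof:* By continuity we may assume that every $\omega_e$ is positive. Let $p(e)$ be the midpoint of the interval for $e$. With $V,\Pi,z_1,z_2$ as in (4.4), redefine

$$\varphi(A)=f(z_1(A))+g(z_2(A))-h(x)+\langle p,z_1(A)-z_2(A)\rangle+\delta|A\cap V_1|. \tag{5.2}$$

This differs from (4.4) by an affine function, so (4.1) holds with $d=0$. Also $\varphi(\emptyset)=0$.

Give every copy $a$ of $e$ the weight $\kappa(a)=\omega_e/2$. Let $\partial A$ be the set of elements of $A$ whose mates are outside $A$. Walking from $z_2(A)$ to $z_1(A)$ by steps gives

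$$g(z_1(A))\le g(z_2(A))+\langle p,z_1(A)-z_2(A)\rangle+\kappa(\partial A).$$

Hence

$$\varphi(A)+\kappa(\partial A)\ge h(z_1(A))-h(x)+\delta|A\cap V_1|\ge0\qquad(|A|\le R). \tag{5.3}$$

Put $t=150q^2$, and let $r(A)$ be the sum of the $\min\{|A|,t\}$ smallest weights in $A$. We shall prove that

$$\varphi(A)+\kappa(\partial A)+\kappa(A)/q\ \ge\ r(A)/q\qquad(A\subseteq V). \tag{5.4}$$

For $A=V$ this gives (5.1), since $r(V)\ge0$.

Suppose that $S$ is a minimal set violating (5.4), and put $\nu=|S|$. By (5.3) we have $\nu>2t$. Let $\rho$ be the $t$th smallest weight in $S$. For $A\subseteq S$ we have

$$r(A)\ge\rho\min\{|A|,t\}-\sum_{a\in A}\max\{\rho-\kappa(a),0\}, \tag{5.5}$$

with equality for $A=S$.

At least $t$ elements of $S$ have weight at most $\rho$, and mates have equal weights. We can therefore choose a set $K$ of such elements that splits no pair contained in $S$ and whose size $\mu$ is $48q+1$ or $48q+2$. Thus

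$$48q<\mu\le50q. \tag{5.6}$$

Let $\Pi_0$ consist of the pairs contained in $S\setminus K$. Let $\mathcal A$ be the family of subsets of $S$ in $\operatorname{dom}\varphi_{\Pi_0}$. It contains $\emptyset$ and $S$. For $A\in\mathcal A$ put $m(A)=|A\cap K|$, and let $\sigma(A)$ be the number of pairs inside $K$ that $A$ splits. Then

$$\sigma(A)\le m(A),\qquad m(A)+\sigma(A)\le\min\{\mu,2|A|\}, \tag{5.7}$$

and $\kappa(\partial A)\le\kappa(A\cap\partial S)+\rho\,\sigma(A)$.

On $\mathcal A$ define

$$\psi_0(A)=\frac1\rho\Bigl(\varphi(A)+\kappa(A\cap\partial S)+\frac1q\sum_{a\in A}\max\{\kappa(a),\rho\}\Bigr),\qquad\psi(A)=\psi_0(A)-\frac{|A|}{\nu}\psi_0(S).$$

By (5.5) and the choice of $S$ we have $\psi_0(S)<t/q$. For $A\ne S$, minimality gives $\psi_0(A)\ge\min\{|A|,t\}/q-\sigma(A)$. Consequently $\psi(\emptyset)=\psi(S)=0$ and

$$\psi(A)\ge\beta(|A|)-\sigma(A)\quad(A\in\mathcal A),\qquad\text{where }\ \beta(j)=\frac1q\Bigl(\min\{j,t\}-\frac{tj}{\nu}\Bigr)\ge0. \tag{5.8}$$

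For $0\le\tau\le1$ consider the objective

$$\Psi_\tau(A)=\psi(A)+m(A)-\tau L(A),\qquad L(A)=2m(A)-\frac{12|A|}{\nu}. \tag{5.9}$$

By (5.7) and (5.8), $\emptyset$ minimizes $\Psi_0$ on $\mathcal A$.

**Claim 1.** *Every minimizer $A$ of $\Psi_1$ on $\mathcal A$ has $|A|\ge\nu/3$.*

(Proof of Claim 1) From $\Psi_1(A)\le\Psi_1(S)=12-\mu$, (5.7) and (5.8) we obtain

$$\beta(|A|)+\max\{\mu-2|A|,0\}\le12. \tag{5.10}$$

Suppose that $|A|<\nu/3$. Since $\nu>2t$, we then have $\beta(|A|)\ge\min\{|A|,t\}/(2q)$.

If $|A|\ge\mu/2$, this is at least $\mu/(4q)$. If $|A|<\mu/2$, the left side of (5.10) is at least $|A|/(2q)+(\mu-2|A|)/(4q)=\mu/(4q)$. In both cases (5.10) contradicts (5.6). //

**Claim 2.** *For some $\tau\in[0,1]$, a minimizer $A$ of $\Psi_\tau$ on $\mathcal A$ has $\nu/3\le|A|<2\nu/3$.*

(Proof of Claim 2) We follow the parametric simplex method from $\tau=0$ and $A=\emptyset$. In the convex hull of the characteristic vectors of the current minimizers, move along edges on which $L$ increases until $L$ is maximal. Then increase $\tau$ for as long as the current set stays optimal, and repeat, stopping at $\tau=1$. This gives a finite sequence of sets from $\emptyset$ to a minimizer of $\Psi_1$, each optimal for some $\tau$.

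Two consecutive sets $A,A'$ are $\varphi_{\Pi_0}$-adjacent. Indeed, on $\mathcal A$ the function $\rho\Psi_\tau$ is $\varphi$ plus a linear function, and a further small linear term exposes their edge. As $K$ is disjoint from $V(\Pi_0)$, Lemma 4.4 gives $m(A')-m(A)\le2$. Since $L(A')\ge L(A)$, it follows that

$$|A'|-|A|\le\nu/3.$$

By Claim 1 the sequence contains a set of size at least $\nu/3$. The first such set has size less than $2\nu/3$. //

Let $A$ and $\tau$ be as in Claim 2. From $\Psi_\tau(A)\le\Psi_\tau(\emptyset)=0$ we get $\psi(A)\le m(A)$. Hence, by (5.6)–(5.8),

$$\beta(|A|)\le m(A)+\sigma(A)\le\mu\le50q. \tag{5.11}$$

If $|A|\le t$, then $q\beta(|A|)=|A|(1-t/\nu)\ge(\nu-t)/3>t/3$. If $|A|>t$, then $q\beta(|A|)=t(1-|A|/\nu)>t/3$. In both cases $\beta(|A|)>50q$, contrary to (5.11). This proves (5.4). □

The error in (5.1) can be moved entirely from the cost to the constraint.

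**Theorem 5.2:** *Fix $0<\varepsilon\le1$. Let $f,g$ be locally exact, integer-valued on their domains, and given by evaluation oracles. Suppose that we know a point of each domain and a box of width $\Lambda$ containing both domains. Suppose also that $h^*=\min(f+g)$ is finite, and put $\Gamma=h^*-\min f-\min g$. Then we can find $x\in\operatorname{dom}f$ and $x'\in\operatorname{dom}g$ with*

$$f(x)+g(x')\le h^*,\qquad\|x-x'\|\le\varepsilon\Lambda. \tag{5.12}$$

*The number of evaluations and arithmetic operations is polynomial in $n$, $\Lambda$ and $\log(2+\Gamma)$, and the exponent of $n$ is $O(1/\varepsilon^2)$.*

*Proof:* Take $q=\lceil14/\varepsilon\rceil$. If $\Lambda<2R/\varepsilon$, we inspect all of the at most $2^\Lambda$ points of the box. Otherwise $7\Lambda/q+R\le\varepsilon\Lambda$.

For $\lambda>0$ put

$$H_\lambda(x,x')=f(x)+g(x')+\lambda\|x-x'\|.$$

The first two terms form a direct sum of locally exact functions. After reflecting $x'$, the last term is a direct sum of convex functions of a sum of two variables. On the box it is therefore M$^\natural$-convex [15, Chapter 6], and hence locally exact.

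Apply Theorem 5.1 in $2n$ variables with $\omega_e=2\lambda$, comparing $(x,x')$ with $(y,y)$ for an optimal $y$. We obtain $H_\lambda(x,x')-h^*\le2\Lambda(\delta+2\lambda/q)$. So a best move of length at most $R$ decreases $H_\lambda$ by more than $\lambda/q$, unless

$$H_\lambda(x,x')\le h^*+6\lambda\Lambda/q. \tag{5.13}$$

Start with $\lambda=1/(2\Lambda)$ and with separate minimizers $x$ of $f$ and $x'$ of $g$. The algorithm of Section 3 finds these with $O(n^2\Lambda)$ evaluations. A *phase* consists of $q\Lambda$ best moves for $H_\lambda$, the zero move being allowed. After each phase multiply $\lambda$ by $1+1/q$. Stop as soon as $\|x-x'\|\le7\Lambda/q+R$.

During the first phase $H_\lambda\le h^*+\lambda\Lambda=h^*+1/2$, and its $q\Lambda$ moves suffice to reach (5.13). Raising $\lambda$ increases the objective by at most $\lambda\Lambda/q$. By induction, (5.13) holds at the end of every completed phase, and

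$$H_\lambda(x,x')\le h^*+7\lambda\Lambda/q \tag{5.14}$$

holds throughout every phase after the first.

If we stop at the start or during the first phase, then $f(x)+g(x')\le h^*$ by integrality. If we stop later, the last move changed $\|x-x'\|$ by at most $R$, so $\|x-x'\|>7\Lambda/q$. Then (5.14) gives $f(x)+g(x')\le h^*$. In either case (5.12) holds.

Finally, if a phase ends without stopping, then (5.13) and $\|x-x'\|>7\Lambda/q$ give $\lambda\Lambda/q\le\Gamma$. Hence there are $O(q\log(2+q\Gamma))$ phases. Each move examines at most $(4n+1)^R$ candidates. □

Theorem 5.1 also contains a local search guarantee for weighted matroid parity. Let $f$ be the indicator of the independent sets, and let $g(x)=-\sum_ic_i\min\{x(e_i),x(e_i')\}$, where the pair $\{e_i,e_i'\}$ has weight $c_i\ge0$. If $x$ and $y$ are matroid matchings of weights $C_x$ and $C_y$, and $\delta=0$, then (5.1) gives $C_y-C_x\le2(C_x+C_y)/q$.

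For this special case the scheme of [20] has the better exponent $O(1/\varepsilon)$. We do not know whether $R=O(q)$ suffices in Theorem 5.1. Like that of [1], our general algorithms have running times that depend on the size of the box and not only on its logarithm.
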